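# Linear time algorithms for weighted obnoxious center location and a min-max inverse model on networks of bounded treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract** A weighted obnoxious center of a network is a point whose smallest weighted distance to the customers is as large as possible. We show that such a point can be found deterministically in $\mathcal O(n)$ time on a tree with $n$ vertices and, more generally, on networks of fixed treewidth. The best previous bound was $\mathcal O(n\log n)$, even for subdivided stars. On the same networks we solve an inverse problem in $\mathcal O(n)$ time: change the customer weights within given bounds so that a prescribed point becomes an obnoxious center and the largest cost of a single change is minimum. This second result assumes that roots of polynomials of bounded degree can be computed in constant time. For planar networks we lower the expected time for finding a weighted obnoxious center from $\mathcal O(n\log n)$ to $\mathcal O(n\log\log n)$.

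**Keywords** Obnoxious center location · Inverse optimization · Prune and search · Treewidth · Planar networks

## 1 Introduction

A landfill or a hazardous plant should be placed far from the communities that it affects. These communities, called customers, differ in size and sensitivity, and the differences are expressed by weights. The *weighted obnoxious center problem* asks for a point of a network that maximizes the smallest weighted distance to a customer. In an *inverse* problem the site is given, and the data must be changed as cheaply as possible so that this site becomes optimal.

Inverse obnoxious median problems were studied by Gassner (2008) for variable edge lengths and by Galavii (2008) for variable vertex weights. Alizadeh and Burkard (2013) introduced the inverse obnoxious center problem and solved it in linear time for variable edge lengths and total cost. They also proposed min-max costs for further study. Vertex and budget-constrained variants were treated by Alizadeh and Etemad (2018) and Etemad and Alizadeh (2018). The algorithm of Alizadeh and Burkard relies on all vertices having the same weight, since an obnoxious center is then the midpoint of a longest edge. With weights this description is lost. Even on trees, no linear time algorithm has been available for the location problem itself.

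For that problem Tamir (1988, 1991) obtained the bound $\mathcal O(n\log^2 n)$ on trees with $n$ vertices. Burkard et al. (2001) gave linear algorithms for weighted paths, weighted stars and unweighted trees, and an $\mathcal O(n\log n)$ algorithm for weighted subdivided stars. Zmazek and Žerovnik (2004) solved the problem in $\mathcal O(cn)$ time on cacti with $c$ distinct weights. The closest earlier work is that of Cabello and Rote (2010). They achieved $\mathcal O(n\log n)$ time for bounded treewidth, $\mathcal O(n\log n)$ expected time for planar networks, and $\mathcal O(m\log n+n\log^2 n)$ expected time for arbitrary networks with $m$ edges. We know of no later improvement of these bounds.

In this paper we obtain the optimal bound $\mathcal O(n)$ for all trees and for networks of fixed treewidth (Theorem 3.7). On these networks we obtain the same bound for the inverse problem with variable weights and min-max cost, given constant time root finding for polynomials of bounded degree (Theorem 4.3). For the location problem on planar networks we obtain $\mathcal O(n\log\log n)$ expected time (Theorem 5.2).

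We use the prune and search method of Megiddo (1983, 1984). Settling comparisons inside small parts of a tree is an idea found in Frederickson (1991) and Fernández-Baca and Slutzki (1997). Here these methods discard customers, but they do not tell which candidate edges can be discarded. The new step is Lemma 3.4: once the comparisons in a small part are settled, the part contains an edge that cannot be covered unless a fixed fraction of its edges is covered. This leads to a double recursion like that of the selection algorithm of Blum et al. (1973).

Section 2 states both problems and turns them into covering problems. Section 3 develops the linear time algorithm, and Sect. 4 extends it to the inverse model. Planar networks are treated in Sect. 5. Some open questions end the paper.

## 2 The weighted obnoxious center location problem and its inverse model on networks

Let $G=(V,E)$ be a connected simple undirected network with $n\ge2$ vertices and positive edge lengths $\ell(e)$. A point of $G$ is a vertex or an interior point of an edge, and $d$ denotes the shortest path distance. The customers form a nonempty set $C\subseteq V$ and have weights $w(v)>0$. The *weighted obnoxious center location problem* is

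$$\text{maximize}\quad f(p)=\min_{v\in C}w(v)\,d(v,p)\qquad\text{subject to}\quad p\in G. \tag{1}$$

Its optimal value $z^*$ satisfies $0<z^*\le\bar z$, where $\bar z=\max_v w(v)\cdot\sum_e\ell(e)$.

Comparisons and the four arithmetic operations on real numbers take unit time. For the inverse problem, and only there, we also assume that the real roots of a polynomial of bounded degree can be found in constant time.

Suppose that each customer $v$ has a radius $\rho_v$. The *reach* at a point $p$ is

$$h(p)=\max_{v\in C}\bigl(\rho_v-d(v,p)\bigr),$$

and $p$ is *covered* if $h(p)\ge0$. The following observation is standard; compare Cabello and Rote (2010).

**Lemma 2.1** (covering criterion) *All points of an edge $e=xy$ are covered if and only if*

$$h(x)+h(y)\ge\ell(e). \tag{2}$$

*The value $z^*$ is the least $z$ for which the radii $\rho_v=z/w(v)$ satisfy (2) on every edge. Given the reaches at the vertices for $z=z^*$, an obnoxious center is found in $\mathcal O(|E|)$ time.*

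*Proof* At the point of $e$ that lies $\theta$ units from $x$ along $e$, the reach is $\max\{h(x)-\theta,\ h(y)-\ell(e)+\theta\}$. Since $|h(x)-h(y)|\le\ell(e)$, the two terms agree for some $\theta\in[0,\ell(e)]$. Hence the minimum of $h$ on $e$ is $(h(x)+h(y)-\ell(e))/2$.

For the radii $z/w(v)$, the numbers $h(p)$ and $z-f(p)$ have the same sign. This gives the second claim. It also shows that for $z=z^*$ the obnoxious centers are the zeros of $h$. One of them is found at $\theta=h(x)$ on any edge with equality in (2). □

Now let a point $s\notin C$ be prescribed. Subdividing an edge if necessary, we assume that $s$ is a vertex, and we write $\delta_v=d(v,s)>0$ for $v\in C$. Raising or lowering $w(v)$ by one unit costs $c^+(v)>0$ or $c^-(v)>0$, respectively. The changes are limited by finite bounds $u^+(v)\ge0$ and $0\le u^-(v)<w(v)$. The *min-max inverse obnoxious center problem with variable weights* asks for weights $\tilde w$ with the following properties, or for the answer that none exist.

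- (i) The point $s$ is optimal in (1) under $\tilde w$.
- (ii) Every customer satisfies $-u^-(v)\le\tilde w(v)-w(v)\le u^+(v)$.
- (iii) Subject to (i) and (ii), the cost
$$\max_{v\in C}\max\bigl\{c^+(v)(\tilde w(v)-w(v)),\ c^-(v)(w(v)-\tilde w(v))\bigr\}$$
is minimum.

The cost never exceeds $\Lambda=\max_v\max\{c^+(v)u^+(v),\,c^-(v)u^-(v)\}$. At cost at most $\lambda\ge0$, the weight of $v$ can be chosen anywhere between

$$w_v^-(\lambda)=w(v)-\min\{u^-(v),\lambda/c^-(v)\}\quad\text{and}\quad w_v^+(\lambda)=w(v)+\min\{u^+(v),\lambda/c^+(v)\}.$$

Define

$$Z_0(\lambda)=\min_{v\in C}\delta_v\,w_v^+(\lambda),\qquad \rho_v(\lambda)=\min\Bigl\{\delta_v,\ \frac{Z_0(\lambda)}{w_v^-(\lambda)}\Bigr\}. \tag{3}$$

**Lemma 2.2** (optimality criterion) *Conditions (i) and (ii) can be met at cost at most $\lambda$ if and only if the radii (3) cover $G$. In that case the weights $\tilde w(v)=Z_0(\lambda)/\rho_v(\lambda)$ do so.*

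*Proof* Let $\tilde w$ meet (i) and (ii) at cost at most $\lambda$, and put $z=\min_v\tilde w(v)\delta_v\le Z_0(\lambda)$. By (i), the radii $z/\tilde w(v)$ cover $G$. They are at most $\delta_v$ and at most $Z_0(\lambda)/w_v^-(\lambda)$. Hence the radii (3) cover $G$ as well.

Conversely, suppose that the radii (3) cover $G$. The stated weight equals $\max\{Z_0(\lambda)/\delta_v,\ w_v^-(\lambda)\}$, so it lies between $w_v^-(\lambda)$ and $w_v^+(\lambda)$. Under these weights the objective value is at least $Z_0(\lambda)$ at $s$. It is at most $Z_0(\lambda)$ at every point, since every point is covered. □

Both problems therefore ask for the first moment at which growing balls cover the network. Our *solution idea* is to solve this question recursively for a small set of representative edges. These are chosen so that, by the time they are covered, a fixed fraction of all edges is covered and can be discarded.

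## 3 The solution algorithm

A tree decomposition of width $k$ is a tree whose nodes carry bags of at most $k+1$ vertices. Each edge of $G$ must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The treewidth of $G$ is the least possible width; trees have treewidth 1. In Sects. 3 and 4 the treewidth is at most a fixed number $k$. We put $\kappa=k+1$ and allow constants to depend on $\kappa$.

### 3.1 Covering systems

We need a class of instances that is closed under our reductions. A *skeleton* is a tree $T$ of maximum degree at most 3 whose nodes carry pairwise disjoint nonempty sets of at most $\kappa$ *ports*. Any two ports of the same node or of adjacent nodes are joined by a *link* of nonnegative length. We write $d$ for the distance in the connected graph of ports and links.

A *covering system* $\mathcal S$ consists of a skeleton, an interval $I=[a,b]$, and two kinds of *items*.

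- A *source* $\sigma$ has a port $p_\sigma$ and a continuous nondecreasing radius function $\rho_\sigma$ on $I$. There is at least one source.
- A *test* $\tau=(p,q,\ell_\tau)$ has two ports $p,q$ of one node and a number $\ell_\tau$.

An item belongs to the node containing its ports, and each node has at most one item. Put

$$h(p,\lambda)=\max_\sigma\bigl(\rho_\sigma(\lambda)-d(p_\sigma,p)\bigr).$$

The test $\tau$ *holds* at $\lambda$ if $h(p,\lambda)+h(q,\lambda)\ge\ell_\tau$. It then holds at all larger values too. The *value* $\operatorname{val}(\mathcal S)$ is the least $\lambda\in I$ at which all tests hold, and it is $b$ if no such $\lambda$ exists.

A network with radius functions is converted into a covering system in $\mathcal O(n)$ time as follows. Compute a tree decomposition of width at most $k$ with $\mathcal O(n)$ nonempty bags (Bodlaender 1996). Duplicate bags so that the degree is at most 3 and every customer and every edge has a node of its own whose bag contains it. Since $|E|\le kn$, there are still $\mathcal O(n)$ nodes.

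The ports of a node are copies of the vertices in its bag. A link between copies of $x$ and $y$ has length $0$ if $x=y$, length $\ell(xy)$ if $xy\in E$, and length $\sum_e\ell(e)$ otherwise. Distances between ports then equal distances in $G$. The customers become sources, and the inequalities (2) become tests.

The next lemma uses the usual elimination method for graphs of small treewidth; compare Chaudhuri and Zaroliagis (2000).

**Lemma 3.1** *Let the skeleton have $N$ nodes and $M$ items. Each of the following takes $\mathcal O(N)$ time:*

*(a) computing $h(p,\lambda)$ for all ports $p$, given the radii at $\lambda$;*

*(b) reducing the skeleton to at most $2M$ nodes, keeping all items and all distances between the remaining ports.*

*Proof* To eliminate a port $p$, join any two of its neighbors by a link whose length is that of the route through $p$, keep the shorter of parallel links, and delete $p$. This preserves all remaining distances.

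(a) Let $\hat\rho$ be the largest radius. Join a new vertex $o$ to each $p_\sigma$ by a link of length $\hat\rho-\rho_\sigma(\lambda)$. Then $h(p,\lambda)=\hat\rho-d(o,p)$. Remove the nodes of $T$ leaf by leaf, eliminating their ports. Each port has at most $2\kappa$ neighbors when it is eliminated. In reverse order, its distance from $o$ is obtained from the distances of these neighbors.

(b) While some node without an item has degree at most 2, eliminate its ports and remove it. If it had two neighbors, make them adjacent. Each step takes constant time and produces a skeleton. At the end every node of degree at most 2 has an item, and there are no more nodes of degree 3 than leaves. □

A *cut* at $\xi\in I$ evaluates all tests at $\xi$. It replaces $I$ by $[a,\xi]$ if they all hold, and by $[\xi,b]$ otherwise. A cut preserves the value and takes linear time. If $I$ ever shrinks to a point, the value is known and the current call stops.

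Given a list of numbers in the interior of $I$, a cut at their median leaves at most half of them in the interior. Medians are found in linear time (Blum et al. 1973).

### 3.2 Regions and their representatives

We fix the constants

$$D=(2\kappa+1)^2,\qquad r=4D(25\kappa+32).$$

**Lemma 3.2** *In a skeleton with $N$ nodes one can find in $\mathcal O(N)$ time a set $W$ of at most $2N/r$ nodes such that every component of $T-W$ has fewer than $r$ nodes and at most two neighbors in $W$. There are at most $2|W|+1$ components.*

*Proof* Root $T$ and process it from the leaves upward. Whenever the remaining subtree of a node has at least $r$ nodes, mark the node and detach this subtree. At most $N/r$ nodes are marked, and their removal from $T$ leaves components with fewer than $r$ nodes.

Let $W$ be the closure of the marked set under lowest common ancestors. This at most doubles the set. A component of $T-W$ has at most one neighbor above it. It has at most one below it, because the lowest common ancestor of two such neighbors would lie in the component. Finally, deleting a node of degree at most 3 increases the number of components by at most two. □

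We call these components *regions*. The boundary $\partial R$ of a region $R$ consists of the at most $2\kappa$ ports of its neighbors in $W$. Let $Q_R$ consist of $\partial R$ and the ports of $R$, and let $d_R$ be the distance in the graph induced by $Q_R$. For $p\in Q_R$ define

$$h_R(p,\lambda)=\max_{\sigma\text{ in }R}\bigl(\rho_\sigma(\lambda)-d_R(p_\sigma,p)\bigr),$$

which is $-\infty$ if $R$ has no source. Every port $p$ of $R$ satisfies

$$h(p,\lambda)=\max\Bigl\{h_R(p,\lambda),\ \max_{\beta\in\partial R}\bigl(h(\beta,\lambda)-d_R(\beta,p)\bigr)\Bigr\}. \tag{4}$$

The inequality "$\ge$" follows from the triangle inequality. For "$\le$", take a shortest path to $p$ from a source attaining $h(p,\lambda)$. Either it stays in $R$, or it stays in $R$ after its last visit to $\partial R$.

Let $\mathcal F_R$ be the family of the functions $\rho_\sigma-d_R(p_\sigma,p)$ and the constants $-d_R(\beta,p)$, where $\sigma$ is a source of $R$, $\beta\in\partial R$ and $p\in Q_R$. The *comparison functions* of $R$ are

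$$F_1-F_2\qquad\text{and}\qquad(F_1+F_2-\ell_\tau)-(F_3+F_4-\ell_{\tau'}), \tag{5}$$

where $F_1,\dots,F_4\in\mathcal F_R$ and $\tau,\tau'$ are tests of $R$. There are $\mathcal O(1)$ of them. Each is a constant plus a signed sum of at most four radii.

We call $R$ *resolved* if each of its comparison functions is known to be nonnegative on all of $I$ or known to be nonpositive on all of $I$. If a resolved region has a source, then every $p\in Q_R$ has a *witness*: a source of $R$ that attains $h_R(p,\lambda)$ for all $\lambda\in I$. We fix one witness for each $p$.

For a nonempty set $U$ of tests we form the subsystem $\mathcal S[U]$ in three steps. First delete all tests outside $U$. Next, in each resolved region $R$, delete all sources except the witnesses of $\partial R$ and the witnesses of the ports of those tests of $U$ that lie in $R$. Finally apply Lemma 3.1(b).

**Lemma 3.3** *At every $\lambda\in I$, a test of $U$ holds in $\mathcal S[U]$ if and only if it holds in $\mathcal S$.*

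*Proof* Let $p$ be a port of a test in $U$, and let $\sigma$ be a source deleted from a region $R$. Take a shortest path from $p_\sigma$ to $p$, and let $p'$ be its first port in $\partial R$. If there is none, then $p$ lies in $R$ and we put $p'=p$. In both cases

$$d(p_\sigma,p)=d_R(p_\sigma,p')+d(p',p),$$

and the witness $\sigma'$ of $p'$ in $R$ has been kept. On $I$ we obtain

$$\rho_{\sigma'}-d(p_{\sigma'},p)\ \ge\ \rho_{\sigma'}-d_R(p_{\sigma'},p')-d(p',p)\ \ge\ \rho_\sigma-d(p_\sigma,p).$$

Thus the deletions do not change $h(p,\cdot)$. □

Two tests of a region cannot in general be compared locally. Which of them holds first depends on the reach entering through $\partial R$, and hence on the rest of the network. The following lemma avoids such comparisons. Its fraction $1/D$ does not depend on the size of the region.

**Lemma 3.4** (representative test) *A resolved region $R$ with $t\ge1$ tests contains a test $\tau_R$ such that, whenever $\tau_R$ holds at some $\lambda\in I$, at least $t/D$ tests of $R$ hold at $\lambda$. This test can be found in constant time.*

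*Proof* Let $J$ consist of $\partial R$ and, if $R$ has a source, an extra symbol $0$. For a port $p$ of $R$ put

$$y_\beta=h(\beta,\cdot),\quad F_\beta^p=-d_R(\beta,p)\quad(\beta\in\partial R),\qquad y_0=0,\quad F_0^p=h_R(p,\cdot).$$

Since witnesses exist, each $F_i^p$ with $i\in J$ agrees on $I$ with a member of $\mathcal F_R$. By (4) we have $h(p,\cdot)=\max_{i\in J}(y_i+F_i^p)$.

For a test $\tau=(p,q,\ell_\tau)$ of $R$ write $M_{ij}^\tau=F_i^p+F_j^q-\ell_\tau$. Then $\tau$ holds at $\lambda$ if and only if

$$y_i(\lambda)+y_j(\lambda)+M_{ij}^\tau(\lambda)\ge0\quad\text{for some }(i,j)\in J\times J. \tag{6}$$

For each of the at most $D$ pairs $(i,j)$, list the tests of $R$ in nonincreasing order of $M_{ij}^\tau$. As $R$ is resolved, one such order is valid on all of $I$. It is computed without knowing the functions $y_i$.

Mark the first $\lceil t/D\rceil-1$ tests of every list. Since $D(\lceil t/D\rceil-1)<t$, some test $\tau_R$ is unmarked. If it satisfies (6) with a pair $(i,j)$, then so do all its predecessors in the list of that pair. Together with $\tau_R$, these are at least $\lceil t/D\rceil$ tests. □

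### 3.3 The recursion

The *size* of a system is

$$\mu=\max\{\text{number of tests},\ \tfrac12\cdot\text{number of sources}\}.$$

After Lemma 3.1(b) the skeleton has at most $6\mu$ nodes. For $\mu\ge r$, Lemma 3.2 then gives $|W|\le12\mu/r$ and at most $25\mu/r$ regions.

We call the radii *elementary* if they are piecewise rational functions, with the number of pieces and the degrees bounded by a constant. Problem (1) has linear radii, for which the root computations below are just divisions. The general case is needed in Sect. 4.

**Lemma 3.5** *Let the radii be elementary and $\mu\ge r$. In $\mathcal O(\mu)$ time one can shrink $I$, preserving the value, so that the unresolved regions have at most $\mu/r$ nodes in total.*

*Proof* List the break points and isolated zeros of all comparison functions. The list has $\mathcal O(\mu)$ entries. A constant number of median cuts leaves at most $\mu/r^2$ entries in the interior of $I$. A comparison function with no entry there does not change sign on $I$, and its sign is found in constant time. Thus at most $\mu/r^2$ regions remain unresolved, each with fewer than $r$ nodes. □

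**Procedure COVER** (returns $\operatorname{val}(\mathcal S)$ for a system reduced by Lemma 3.1(b))

1. If there is no test, return $a$. If $\mu<r$, solve the instance directly and return its value.
2. Compute the regions and apply Lemma 3.5. Let $[a,b]$ denote the new interval.
3. Let $U_1$ consist of the representatives $\tau_R$ of all resolved regions that have a test. Compute $\lambda_1=\operatorname{val}(\mathcal S[U_1])$ recursively, working on a copy. If $U_1$ is empty, put $\lambda_1=a$.
4. If $\lambda_1=b$, return $b$. Otherwise compute the set $U_2$ of all tests of $\mathcal S$ that fail at $\lambda_1$. If $U_2$ is empty, return $\lambda_1$.
5. Compute recursively, and return, the value of $\mathcal S[U_2]$ on the interval $[\lambda_1,b]$.

**Lemma 3.6** *For elementary radii, Procedure COVER is correct and runs in $\mathcal O(\mu)$ time.*

*Proof* The direct solution in Step 1 takes constant time. Indeed, a test holds exactly when one of $\mathcal O(1)$ sums $\rho_\sigma+\rho_{\sigma'}$ has reached a known constant.

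By Lemma 3.3 we have $\lambda_1\le\operatorname{val}(\mathcal S)\le b$. This justifies both exits in Step 4 and the restriction to $[\lambda_1,b]$. On this interval all tests outside $U_2$ hold. A second application of Lemma 3.3 shows that Step 5 returns $\operatorname{val}(\mathcal S)$.

Next we bound the sizes of the two subsystems. At most $13\mu/r$ items lie in $W$ or in unresolved regions. Hence $\mathcal S[U]$ has at most

$$13\mu/r+2\kappa\cdot25\mu/r+2|U|$$

sources, and its size is at most

$$|U|+(25\kappa+7)\mu/r. \tag{7}$$

Since $|U_1|\le25\mu/r$, the first subsystem has size at most $(25\kappa+32)\mu/r=\mu/(4D)$.

If Step 5 is reached, then $\lambda_1<b$, so all representatives hold at $\lambda_1$. Lemma 3.4 yields

$$|U_2|\le(1-1/D)\mu+13\mu/r.$$

By (7), the second subsystem has size at most $(1-\frac{3}{4D})\mu$.

The work outside the recursive calls is $\mathcal O(\mu)$, and the radius functions are never altered. The running time therefore satisfies

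$$\operatorname{time}(\mu)\le\operatorname{time}\Bigl(\frac{\mu}{4D}\Bigr)+\operatorname{time}\Bigl(\Bigl(1-\frac{3}{4D}\Bigr)\mu\Bigr)+\mathcal O(\mu).$$

The two fractions add up to $1-\frac1{2D}<1$. Hence $\operatorname{time}(\mu)=\mathcal O(\mu)$. □

For the radii $\lambda/w(v)$ on $I=[0,\bar z]$, the procedure returns $z^*$. Lemmas 3.1(a) and 2.1 then provide an optimal point. We have proved:

**Theorem 3.7** *For every fixed $k$, a weighted obnoxious center of a network with $n$ vertices and treewidth at most $k$ can be found deterministically in $\mathcal O(n)$ time. In particular this holds for all trees.*

## 4 The solution algorithm for the inverse model

The radii (3) are not elementary, because they all involve the function $Z_0$, which may have order $n$ pieces. Finding the relevant piece by binary search would take order $\log n$ cuts. We avoid this by treating the value of $Z_0$ as a second variable. Only Lemma 3.5 has to be replaced.

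A *coupled system* is a covering system whose radii have the form

$$\rho_\sigma(\lambda)=\min\Bigl\{\delta_\sigma,\frac{Z(\lambda)}{\omega_\sigma(\lambda)}\Bigr\},\qquad Z=\min\Bigl\{g^+,\ \max\bigl\{g^-,\ \min_{L\in\mathcal L}L\bigr\}\Bigr\}. \tag{8}$$

The data satisfy the following conditions on $I$.

- Each $\delta_\sigma$ is a positive constant. Each $\omega_\sigma$ is positive and nonincreasing, and it is the maximum of two nonzero affine functions $\omega'_\sigma,\omega''_\sigma$.
- $\mathcal L$ is a nonempty set of nondecreasing affine functions, called *lines*.
- The functions $g^-,g^+$ are continuous, nonnegative and nondecreasing, with $g^-<g^+$ in the interior of $I$. Each is a quotient of polynomials of degree at most 4.

The size $\mu$ is now the maximum of the former size and $|\mathcal L|$. A cut still takes $\mathcal O(\mu)$ time.

The radii (3) have the form (8) on $I=[0,\Lambda]$, with at most $2|C|$ lines, $g^-=0$ and $g^+=Z_0(\Lambda)$. The distances $\delta_v$ are computed by Lemma 3.1(a), using a single source at $s$.

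For a continuous, nonnegative, nondecreasing function $g$, let $\operatorname{val}(g)$ be the value of the system with $g$ in place of $Z$. If $g$ is rational of bounded degree, these radii are elementary, and Lemma 3.6 computes $\operatorname{val}(g)$ in $\mathcal O(\mu)$ time. Moreover,

$$\begin{aligned}\operatorname{val}(\max\{Z,g\})&=\min\{\operatorname{val}(Z),\operatorname{val}(g)\},\\ \operatorname{val}(\min\{Z,g\})&=\max\{\operatorname{val}(Z),\operatorname{val}(g)\}.\end{aligned} \tag{9}$$

To see this, note that for fixed $\lambda$ all radii are nondecreasing in $Z(\lambda)$. So the set of $\lambda$ at which all tests hold under $\max\{Z,g\}$ is the union of the corresponding sets for $Z$ and $g$. Under $\min\{Z,g\}$ it is their intersection. Each of these sets is empty or a closed interval ending at $b$, which gives (9).

Call a polynomial *admissible* if it is nonzero and has the form $A(\lambda)z+B(\lambda)$ with $\deg A,\deg B\le4$. A *cell* is a set

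$$\Omega=\{(\lambda,z):\ a<\lambda<b,\ \gamma(\lambda)<z<\gamma'(\lambda)\},$$

where $\gamma,\gamma'$ are continuous on $I$ and $\gamma<\gamma'$ in its interior. A cell is open and connected.

**Lemma 4.1** *Let a coupled system and $\mathcal O(1)$ admissible polynomials be given. In $\mathcal O(\mu)$ time one can shrink $I$ and change $g^-,g^+$ so that the system stays coupled and keeps its value, and find a cell $\Omega$ with two properties: none of the polynomials vanishes anywhere in $\Omega$, and the closure of $\Omega$ contains the graph of the new function $Z$.*

*Proof* Let $\Gamma$ be the set of distinct rational functions among $g^-$, $g^+$ and the quotients $-B/A$ of the given polynomials with $A\not\equiv0$. Cut $I$ at all zeros of

- the nonzero polynomials $A$ and $B$,
- the derivatives of the nonconstant members of $\Gamma$, and
- the differences of distinct members of $\Gamma$.

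These are $\mathcal O(1)$ cuts. In the interior of the new interval, the given polynomials with $A\equiv0$ have no zero, and the members of $\Gamma$ are finite, monotone and strictly ordered. Discard the members below $g^-$ or above $g^+$. The remaining ones,

$$g^-=g_0<g_1<\dots<g_j=g^+,$$

are bounded rational functions and hence extend continuously to $I$. No given polynomial vanishes in the cell between two consecutive ones. It remains to confine $Z$ to the closure of one such cell. We treat the functions in two groups.

- **Case 1** The function $g_i$ is strictly decreasing.

For each line $L$ compute the least $\lambda\in I$ with $L(\lambda)\ge g_i(\lambda)$, or $b$ if there is none. Cut at the largest of these numbers. Afterwards $\min_{L}L\ge g_i$ on all of $I$, or $\min_LL\le g_i$ on all of $I$. The same inequality holds for $Z$, because $g^-\le g_i\le g^+$.

After this has been done for all decreasing $g_i$, we know indices $\alpha<\beta$ such that $g_\alpha\le Z\le g_\beta$ on $I$ and every $g_i$ with $\alpha<i<\beta$ is nondecreasing.

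- **Case 2** The function $g_i$ is nondecreasing and $\alpha<i<\beta$.

Compute $\operatorname{val}(g_i)$ by Lemma 3.6, and evaluate the tests of the coupled system at this number. If they all hold, call $i$ *low*; then $\operatorname{val}(Z)\le\operatorname{val}(g_i)$. Otherwise call $i$ *high*; then $\operatorname{val}(Z)\ge\operatorname{val}(g_i)$.

Declare $\alpha$ low and $\beta$ high, and choose $i$ such that $i$ is low and $i+1$ is high. If $i>\alpha$, set $g^-=g_i$, which replaces $Z$ by $\max\{Z,g_i\}$. If $i+1<\beta$, then set $g^+=g_{i+1}$, which replaces the current $Z$ by $\min\{Z,g_{i+1}\}$. By (9), neither step changes the value. The system is still coupled, and now $g_i\le Z\le g_{i+1}$. The cell between these two functions has the required properties. □

We also use the cutting theorem (Chazelle 1993; Matoušek 1995). Fix a dimension and a number $\eta>0$, and let $K$ hyperplanes be given, with repetitions allowed. Then one can compute deterministically in $\mathcal O(K)$ time a subdivision of the space into $\mathcal O(1)$ full-dimensional, possibly unbounded simplices, such that the interior of each simplex meets at most $\eta K$ of the hyperplanes.

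**Lemma 4.2** *Let a coupled system have size $\mu\ge r$. In $\mathcal O(\mu)$ time one can change $I$, $\mathcal L$, $g^-$ and $g^+$ so that the system stays coupled and keeps its value, $|\mathcal L|\le\mu/r$, and the unresolved regions have at most $\mu/r$ nodes in total.*

*Proof* If there are at least two lines, arrange them in pairs. Cut at the median of those crossing points of pairs that lie in the interior of $I$, if there are any. In at least half of the pairs one line is now at least as large as the other throughout $I$, and that line can be deleted. This removes at least a fifth of the lines. A constant number of repetitions gives $|\mathcal L|\le\mu/r$.

Now replace $Z(\lambda)$ in (8) by an independent variable $z$. The radii and the comparison functions become continuous functions on $I\times\mathbb R$. At every point a radius equals one of the three expressions

$$\delta_\sigma,\qquad z/\omega'_\sigma(\lambda),\qquad z/\omega''_\sigma(\lambda).$$

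Assign to each region the nonzero polynomials among the following:

- $\omega'_\sigma-\omega''_\sigma$, $\ z-\delta_\sigma\omega'_\sigma$ and $z-\delta_\sigma\omega''_\sigma$, for each of its sources $\sigma$;
- the polynomials obtained from its comparison functions (5) by substituting, in every possible way, one of the three expressions for each radius, and multiplying by the at most four denominators.

All these polynomials are admissible, and their total number is $\mathcal O(\mu)$.

Suppose that none of the polynomials of a region vanishes in a cell $\Omega$ whose closure contains the graph of $Z$. By the first group, each radius of the region is given by one expression throughout $\Omega$, with positive denominator. By the second group, each comparison function has constant sign, possibly zero, on $\Omega$. This sign is found at one point of $\Omega$. By continuity the corresponding weak inequality holds on the graph of $Z$. So the region is resolved.

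To obtain a suitable cell, consider the map

$$\Phi(\lambda,z)=(\lambda,\lambda^2,\lambda^3,\lambda^4,\ z,z\lambda,z\lambda^2,z\lambda^3,z\lambda^4)\in\mathbb R^9.$$

Under $\Phi$, nonconstant admissible polynomials correspond to equations of hyperplanes, and conversely. Nonzero constants never vanish and can be ignored. Apply the cutting theorem to the hyperplanes of all regions, with a constant $\eta$ so small that the interior of each simplex meets at most $\mu/r^2$ of them.

Apply Lemma 4.1 to the $\mathcal O(1)$ polynomials that correspond to the facets of the simplices. For the resulting cell, $\Phi(\Omega)$ is connected and avoids all facets. It therefore lies in the interior of one simplex, which we identify from one point of $\Omega$. We list in $\mathcal O(\mu)$ time the at most $\mu/r^2$ hyperplanes that meet this interior. Every region that owns none of them is resolved. The other regions have at most $\mu/r$ nodes in total. □

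Now run Procedure COVER on a coupled system, with Lemma 4.2 in Step 2. Steps 3 to 5 refer to the system produced by this lemma, which has the same value as the input. Lemmas 3.3 and 3.4 apply to it, since they hold for arbitrary covering systems.

Both subsystems inherit at most $\mu/r$ lines, so the size bounds in the proof of Lemma 3.6 remain valid. If $\mu<r$, then $Z$ has $\mathcal O(1)$ pieces, and Step 1 again takes constant time. The same recurrence thus gives the running time $\mathcal O(\mu)$.

Let $\lambda^*$ be the value obtained for the radii (3) on $[0,\Lambda]$. We check by Lemma 3.1(a) whether these original radii cover $G$ at $\lambda^*$. If they do not, the inverse problem is infeasible. If they do, Lemma 2.2 supplies optimal weights. This proves:

**Theorem 4.3** *Assume that real roots of polynomials of bounded degree can be computed in constant time. For every fixed $k$, the min-max inverse obnoxious center problem with variable weights can be solved deterministically in $\mathcal O(n)$ time on networks with $n$ vertices and treewidth at most $k$.*

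## 5 The solution algorithm for planar networks

We return to problem (1) and let $G$ be planar. Lemma 3.1(b) is no longer available. Instead we use $\mathcal O(\log\log n)$ evaluations in $G$ to reach an instance in which each further evaluation takes sublinear time. Italiano et al. (2011) used pieces of polylogarithmic size in a similar way to accelerate minimum cut computations.

Logarithms have base 2, and we may assume that $n$ is large. Triangulate $G$ with auxiliary edges of length $\sum_{e\in E}\ell(e)$. This changes no distance between vertices. Condition (2) is required only for the original edges. We use the following known results.

- **(P1)** Single-source distances with nonnegative lengths can be computed in linear time in a planar graph with one additional vertex (Henzinger et al. 1997; Tazari and Müller-Hannemann 2009). As in Lemma 3.1(a), all reaches for a given $z$ are thus found in $\mathcal O(n)$ time.
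- **(P2)** For a parameter $\nu$, the triangulated graph can be covered in $\mathcal O(n)$ time by $\mathcal O(n/\nu)$ subgraphs called *pieces*. Each piece has $\mathcal O(\nu)$ vertices. Its *boundary vertices*, those shared with other pieces, number $\mathcal O(\sqrt\nu)$ and lie on $\mathcal O(1)$ of its faces (Klein et al. 2013).
- **(P3)** The *dense distance graph* of a piece is the complete graph on its boundary vertices, with the distances inside the piece as lengths. All these graphs can be computed in $\mathcal O(n\log\nu)$ time (Klein 2005). After preprocessing within the same bound, single-source distances in a union of some of them and $X=\mathcal O(n)$ further edges of nonnegative length take $\mathcal O((n/\sqrt\nu+X)\log^2n)$ time (Fakcharoenphol and Rao 2006; see also Italiano et al. 2011).

We also use the randomized elimination of edges of Cabello and Rote (2010), in the following form. Let all radii be affine functions of $z$ with positive slopes. For an edge $e=xy$, let $z(e)$ be the unique value at which (2) holds with equality. Then $z^*=\max_e z(e)$. Given the distances from $x$ and $y$, the number $z(e)$ is the largest $z$ for which there are $\eta_1,\eta_2$ with

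$$\eta_1+\eta_2\le\ell(e),\qquad \eta_1\ge\rho_\sigma(z)-d(p_\sigma,x),\qquad \eta_2\ge\rho_\sigma(z)-d(p_\sigma,y)$$

for all sources $\sigma$, where $p_\sigma$ is the vertex of $\sigma$. This linear program has three variables and is solved in linear time (Megiddo 1983).

Initially all original edges are *active*. A *pivot step* chooses an active edge $e$ uniformly at random, computes $z(e)$, and deactivates all edges that satisfy (2) at $z(e)$. It needs three shortest path computations and linear further work. In expectation at most half of the active edges survive a step. Hence none is left after $\mathcal O(\log n)$ expected steps, and the last pivot gives the maximum of $z(e)$.

Put $\nu=\lceil\log^6n\rceil$ and $K=\lceil\log^3n\rceil$, and assign each edge to one piece containing it. For a piece $H$ with internal distance $d_H$ and a boundary vertex $x$ of $H$, let

$$h_H(x,z)=\max_{v\in C\cap H}\bigl(z/w(v)-d_H(v,x)\bigr).$$

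We ignore this function if no customer is connected to $x$ within $H$. Otherwise it is convex and piecewise linear with positive slopes. The break points of these functions in $[0,\bar z]$ are the *critical values* of $H$.

**Procedure PLANAR** (returns $z^*$)

1. Perform $\lceil9\log\log n\rceil$ pivot steps in $G$. If the active edges run out, return the value of the last pivot.
2. Compute the pieces and their dense distance graphs.
3. Choose $K$ pieces independently and uniformly at random. Sort their critical values together with $0$ and $\bar z$. By binary search find consecutive values $a,b$ with $a<z^*\le b$.
4. Call a piece *quiet* if it has no critical value in $(a,b)$ and no active edge is assigned to it. Form a network $G'$ by keeping all other pieces with their customers and replacing each quiet piece $H$ by its dense distance graph. In place of the customers of $H$, put one source at each boundary vertex $x$. Its radius is the affine function that agrees with $h_H(x,\cdot)$ on $[a,b]$.
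5. Perform pivot steps in $G'$ until no edge is active. Return the value of the last pivot.

The new radii may be negative. This is harmless, since Step 5 uses only the inequalities (2).

**Lemma 5.1** *Procedure PLANAR always returns $z^*$, and its expected running time is $\mathcal O(n\log\log n)$.*

*Proof* Distances between vertices of $G'$ are the same as in $G$. A path from a customer of a quiet piece $H$ to a vertex of $G'$ stays in $H$ until it first meets a boundary vertex of $H$. Consequently the reaches in $G'$ equal those in $G$ for $z\in[a,b]$. For other $z$ they are no larger, since a convex function lies above the extension of each of its affine parts.

If Step 5 is reached, the edges with $z(e)=z^*$ are still active. They fail (2) in $G'$ for every $z<z^*$. All active edges satisfy (2) in $G'$ at $z^*$, because $z^*\in[a,b]$. Thus Step 5 returns $z^*$.

Steps 1 and 2 take $\mathcal O(n\log\log n)$ time by (P1)–(P3). The critical values of one piece can be computed in time polynomial in $\nu$. Step 3 therefore produces polylogarithmically many values in polylogarithmic time, and its binary search needs $\mathcal O(\log\log n)$ applications of (P1).

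A convex function is affine on $[a,b]$ exactly when its value at the midpoint is the mean of its values at the ends. So three runs of Dijkstra's algorithm in each piece suffice for Step 4. They take $\mathcal O(n\log\nu)$ time in total.

It remains to bound the time for Step 5. Let $M=\mathcal O(n/\nu)$ be the number of pieces. Order the pieces by their least critical value that is at least $z^*$, placing pieces without such a value last. A piece with a critical value in $[z^*,b)$ precedes all sampled pieces. The expected number of these pieces is at most

$$\sum_{i=1}^M(1-i/M)^K\le\frac{M}{K+1}.$$

The same bound holds for $(a,z^*)$ by symmetry. After Step 1 the expected number of active edges is $\mathcal O(n/\log^9n)$. Hence the expected number of pieces that are not quiet is $\mathcal O(n/\log^9n)$, and their total size $X$ has expectation $\mathcal O(n/\log^3n)$.

The network $G'$ has $\mathcal O(n/\log^3n+X)$ sources. By (P3), a pivot step in $G'$ takes $\mathcal O((n/\log^3n+X)\log^2n)$ time. Whatever the outcome of Steps 1 to 4, the expected number of pivot steps is $\mathcal O(\log n)$. So Step 5 takes $\mathcal O(n)$ expected time. □

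One more application of (P1), together with Lemma 2.1, yields an optimal point.

**Theorem 5.2** *A weighted obnoxious center of a planar network with $n$ vertices can be found in $\mathcal O(n\log\log n)$ expected time by a randomized algorithm whose answer is always correct.*

## 6 Conclusion and further research

On trees and on networks of fixed treewidth, obnoxious centers can be found in linear time for arbitrary positive customer weights. Given constant time root finding for polynomials of bounded degree, the same holds for the inverse problem with variable weights and min-max cost. Both results rest on Lemma 3.4, which selects representative edges without any information about the reach that enters their region.

Our inverse algorithm does not cover variable edge lengths or total cost, the setting that Alizadeh and Burkard (2013) solved for unweighted networks. It needs fixed distances and a cost bound that acts on each weight separately. For the location problem, we leave open whether linear time is possible on planar networks, and whether the bound of Theorem 5.2 can be attained deterministically.
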